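# On accelerating dual-rate consensus through transmission delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delayed dual-rate consensus controller of Umsonst and Ferizbegovic has one constant gain and no memory beyond the held measurements. We ask whether it can converge at a rate of order $\sqrt{\lambda_1}$ instead of $\lambda_1$, the spectral gap of the normalized Laplacian. We consider connected undirected graphs, a common integer delay $h$, and common sampling instants. With uniform sampling, such acceleration requires a gain in $(1,2)$, an odd delay, an even sampling period ratio larger than the delay, and a largest eigenvalue below $8/5$. Conversely, it is achievable when the delay is odd and the largest eigenvalue stays a fixed distance below $8/5$. Outside a discrete set of boundary cases, we find the optimal gain, ratio and rate as $\lambda_1\to0$. Non-uniform sampling removes the restrictions on parity and spectrum. For every $h\ge1$, one periodic schedule gives a rate of at least $c\sqrt{\lambda_1}/h$ on all graphs when the gain is tuned to the gap. Finally, for a prescribed gain, tuning the schedule alone gives order $\sqrt{\lambda_1}$ on all graphs if and only if $h\ge1$ and the gain lies in $(1,2)$.

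## I. Introduction

Plain consensus iterations converge at a rate proportional to the spectral gap $\lambda_1$, which is small in many large networks. There are three classical ways to reach order $\sqrt{\lambda_1}$. The agents can store past states and add momentum in the sense of Polyak [1] or Nesterov [2], as in [3]–[5]. They can vary the gain over time [6]. On suitably ordered graphs, they can update in turn with an over-relaxed gain [7].

Delays can also help. Moradian and Kia [8] show that delaying continuous-time Laplacian feedback can increase the rate, by at most a factor of Euler's number. In [9], they treat weighted combinations of current and outdated feedback. Esteki *et al.* [10] study buffered states in discrete time. Mitliagkas *et al.* [11] observe that random staleness acts as momentum in the expected update of stochastic gradient descent.

Our starting point is the dual-rate controller of Umsonst and Ferizbegovic [12], in which each agent moves towards the average of its neighbours' last received states. Building on Atay [13], they prove consensus for gains in $(0,1)$ and observe that less frequent measurements can speed it up. We ask how large this improvement can be when the gain is unrestricted. In particular, can it change the order of the rate?

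It can, because for gains above one the delay and the hold together produce momentum. The resulting recursion is related to that of Bhaskar *et al.* [14], whose agents explicitly store and reweight their previous local average. Here nothing is added to the controller, and all agents update simultaneously with one constant gain. We are not aware of an earlier square-root rate under these constraints.

We make three contributions. First, we determine when uniform sampling accelerates, and find the asymptotically optimal design outside a discrete set of boundary cases. Second, for every positive delay, we give a graph-independent schedule under which a tuned gain accelerates on every connected undirected graph. Third, we characterize the gains and delays for which the schedule alone can achieve this.

Section II states the problems. Sections III and IV treat uniform and periodic sampling, respectively. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

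*Notation:* The all-ones vector is $\mathbf 1$, the spectral norm is $\|\cdot\|$, and $\log$ is the natural logarithm. For a gain $\epsilon$ and an eigenvalue $\lambda$, we write $a=1-\epsilon$, $\beta=\epsilon-1$ and $\mu=1-\lambda$.

## II. Problem Formulation

We consider $n\ge2$ single integrators and normalize the controller period to one.

**Assumption 1.** The communication graph is undirected, connected and without self-loops.

Let $A$ and $D$ be its adjacency and degree matrices, and put $W=D^{-1}A$ and $L=I-W$. The matrix $L$ is diagonalizable with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}\le2$. Their mean is one, since $\operatorname{tr}W=0$.

**Assumption 2.** All agents transmit at the instants of a periodic set $\mathcal S\subseteq\mathbb Z$ containing $0$, called the *schedule*. Every message is delayed by the same integer $h\ge0$.

The controller of [12] gives the closed loop
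$$x(k+1)=(1-\epsilon)x(k)+\epsilon v(k),\qquad v(k)=Wx\big(\max\{s\in\mathcal S:s\le k-h\}\big).\tag{1}$$
The case studied in [12] is *uniform sampling*, $\mathcal S=N\mathbb Z$, where $N\ge 1$ is the sampling period ratio.

The *rate* $R$ is the supremum of all $s\ge0$ such that, for every initial history, there is an $x^*\in\mathbb R$ with $x(k)-x^*\mathbf 1=O(\exp(-sk))$. If there is no such $s$, we set $R=0$. We measure the rate per controller step, so that different schedules are compared in the same unit of time.

**Problem 1.** Under uniform sampling, determine when $R$ can be of order $\sqrt{\lambda_1}$ as $\lambda_1\to0$, and find the best $\epsilon$ and $N$.

**Problem 2.** Determine when a periodic schedule can give this order on every graph.

## III. Acceleration with uniform sampling

Let $m=\lceil h/N\rceil$ and $w=mN-h\in\{0,\dots,N-1\}$. With $0^0=1$, define
$$g=a^N,\qquad q=a^w,\qquad \gamma=1-g,\qquad p=g-q.$$
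Put $y_l=x(lN)$. The first $N-w$ steps after time $lN$ use $y_{l-m}$, and the last $w$ steps use $y_{l-m+1}$. As in [12], this gives
$$y_{l+1}=gy_l+(1-q)Wy_{l-m+1}-pWy_{l-m}.$$
The mode $\lambda$ has the characteristic polynomial
$$P_\lambda(z)=z^m(z-g)-\mu\big((1-q)z-p\big),\tag{2}$$
which is monic of degree $m+1$ and satisfies $P_\lambda(1)=\gamma\lambda$.

Let $\rho$ be the largest modulus among the roots of all $P_{\lambda_i}$, after one root $z=1$ of $P_0$ is removed. The states between samples are fixed linear functions of the samples, and these functions preserve consensus. Hence $R=\max\{0,-N^{-1}\log\rho\}$.

For $m=1$, the recursion reads
$$y_{l+1}=y_l+p(y_l-y_{l-1})-L\big(\gamma y_l+p(y_l-y_{l-1})\big).\tag{3}$$
This is a momentum method, and formally setting $\gamma=1$ gives the recursion of [14]. The momentum $p=a^{N-h}(a^h-1)$ is negative for $\epsilon\in(0,1)$, but it can be positive for $\epsilon>1$.

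### A. Necessary conditions

**Lemma 1.** Suppose $R>0$. Then $|a|<1$ and $(-1)^{m+1}P_{\lambda_i}(-1)>0$ for all $i$. If $m\ge1$, then $q>-\gamma$. Moreover,
$$1-\rho\le\frac{(m+1)\gamma\lambda_1}{m\gamma+q},\qquad (1-\rho)^{m+1}\le\gamma\lambda_1.\tag{4}$$

*Proof.* No $P_{\lambda_i}$ has a root in $(-\infty,-1]$, which gives the sign at $-1$. The expression $(-1)^{m+1}P_\lambda(-1)$ is affine in $\lambda$ and equals $1+g$ at $\lambda=1$. Averaging over the eigenvalues therefore gives $g>-1$. Since $P_{\lambda_1}(1)>0$, also $g<1$. Thus $|a|<1$ and $q\le1$.

For $m\ge1$, we have $|p|=|P_0(0)|<1$, so $q=g-p>-\gamma$. For $m=0$, we have $q=1$. In both cases $m\gamma+q>0$.

Let $z_j$ be the roots of $P_{\lambda_1}$. Since $P'_\lambda(1)=m\gamma+q+\lambda(1-q)$,
$$\frac{m\gamma+q}{\gamma\lambda_1}\le\frac{P'_{\lambda_1}(1)}{P_{\lambda_1}(1)}=\sum_j\frac1{1-z_j}\le\frac{m+1}{1-\rho}.$$
The second bound follows from $\gamma\lambda_1=\prod_j|1-z_j|$. ∎

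**Theorem 1.** Let $\lambda_1\le1/8$, $\epsilon\in\mathbb R$, $h\ge0$ and $N\ge1$. Uniform sampling gives $R\le3\lambda_1$ unless all of the following hold:
$$1<\epsilon<2,\qquad h\text{ is odd},\qquad N\text{ is even and }N>h,\qquad \lambda_{n-1}<\tfrac85.\tag{5}$$

*Proof.* See Appendix A. ∎

In particular, single-rate control never accelerates, whatever the gain and the delay.

### B. Choosing the gain and the sampling period ratio

Now let $h$ be odd, let $N>h$ be even, and let $\beta\in(0,1)$. Then $m=1$ and $p=\beta^{N-h}+\beta^N$.

We use the following form of the Schur–Cohn test. A real monic quadratic has both roots in $|z|\le r$ if and only if it is nonnegative at $\pm r$ and its constant term has modulus at most $r^2$.

**Lemma 2.** Suppose $p=r^2$ with $0<r<1$, and
$$\frac{(1-r)^2}{\gamma-r(1-r)}\le\lambda_1\le\lambda_{n-1}\le\frac{(1+r)^2}{\gamma+r(1+r)}.\tag{6}$$
Then $R\ge-N^{-1}\log r$.

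*Proof.* Since $g<p/2$, we have $\gamma>1/2$, so both denominators are positive. From $P_\lambda(z)=(z-1)(z-p)+\lambda((\gamma+p)z-p)$ we obtain
$$P_\lambda(r)=r\big[\lambda(\gamma-r(1-r))-(1-r)^2\big],$$
$$P_\lambda(-r)=r\big[(1+r)^2-\lambda(\gamma+r(1+r))\big].$$
The constant term is $\mu r^2$, and the second root of $P_0$ is $r^2$. The test gives $\rho\le r$. ∎

The momentum reaches one at the unique $\beta_N\in(0,1)$ with $\beta_N^{N-h}+\beta_N^N=1$. Define
$$\gamma_N=1-\beta_N^N=\frac1{1+\beta_N^h},\qquad \Lambda_N=\frac4{2+\gamma_N}.$$
As $N$ grows, $\beta_N$ increases to $1$. Hence $\gamma_N$ decreases to $1/2$ and $\Lambda_N$ increases to $8/5$.

**Theorem 2.** Fix an odd $h$, and consider a sequence of graphs with $\lambda_1\to0$ and $\lambda_{n-1}\to\Lambda<8/5$. Let $N^*$ be the smallest even $N>h$ with $\Lambda_N>\Lambda$. Then
$$\sup_{\epsilon\in\mathbb R,\ N\ge1}R\ \ge\ (1+o(1))\frac{\sqrt{\gamma_{N^*}\lambda_1}}{N^*}.\tag{7}$$
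If $\Lambda$ is not one of the numbers $\Lambda_N$, then equality holds. In that case, every asymptotically optimal design eventually has $N=N^*$, and its gain tends to $1+\beta_{N^*}$.

*Proof.* See Appendix B. ∎

Thus the threshold $8/5$ is sharp. For $h=1$ and $\Lambda<6-2\sqrt5\approx1.528$, the best uniform design sends every second measurement, and its gain tends to the golden ratio.

## IV. Acceleration with periodic schedules

We first record the obstructions that no schedule removes.

**Proposition 1.** The following hold for every schedule.

1. If $\epsilon\notin(0,2)$, then $R=0$ on the path with three vertices.
2. If $0<\epsilon\le1$ and $\lambda_1<1$, then $R\le-\log(1-\lambda_1)/(h+1)$.
3. If $h=0$, $0<\epsilon<2$ and $\lambda_1<1/2$, then $R\le-\log(1-2\lambda_1)$.

*Proof.* 1) The path has the eigenvalue $1$, whose mode is multiplied by $a$ at every step.

2) Start the mode $\lambda_1$ from the constant history $1$. All coefficients of its recursion are nonnegative. By induction, its value at time $k\ge0$ is at least $(1-\lambda_1)^{\lceil k/(h+1)\rceil}$.

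3) Between consecutive samples at distance $N$, this mode is multiplied by $1-(1-a^N)\lambda_1\ge1-2\lambda_1$. ∎

### A. Blocks

Let $h\ge1$. A *block* of length $\ell$ is a time interval $[0,\ell]$ with a possibly empty set of sampling instants in $[0,\ell-h]$. All its messages have arrived by its end. We write $BB'$ for $B$ followed by $B'$.

In the mode $\lambda$, put $e=x-v$. If no earlier message is in transit, a block $B$ maps $(v,e)$ at its start to $(v,e)$ at its end by a matrix $M_B(\lambda)$ that is polynomial in $\lambda$. We have $M_{BB'}=M_{B'}M_B$. Since $M_B(0)$ fixes $(1,0)^\top$,
$$M_B(\lambda)=\begin{bmatrix}1+O(\lambda)&b_B+O(\lambda)\\-f_B\lambda+O(\lambda^2)&p_B+O(\lambda)\end{bmatrix}\tag{8}$$
for some numbers $p_B,b_B,f_B$. We call $p_B$ the *momentum* of $B$.

Let $Z$ be one step without a sample, and let $S$ be the block of length $h$ with one sample at $0$. By (1),
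$$M_Z=\begin{bmatrix}1&0\\0&a\end{bmatrix},\qquad M_S=\begin{bmatrix}\mu&\mu\\ \lambda&a^h-\mu\end{bmatrix}.\tag{9}$$

**Lemma 3.** Suppose the schedule repeats a block $B$ of length $\ell$. If $|p_B|\le r<1$ and $M_B(\lambda_i)$ has spectral radius at most $r$ for all $i\ge1$, then $R\ge-\ell^{-1}\log r$.

*Proof.* Take any $r'\in(r,1)$. At time $l\ell$, the modes $i\ge1$ are $O((r')^l)$, and the mode $0$ is within $O((r')^l)$ of an equilibrium $(v^*,0)$. Within one period, deviations from an equilibrium grow by at most a fixed factor. ∎

### B. Tuning the gain for a fixed schedule

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. For every $h\ge1$, there is a schedule with period at most $Ch$ and at most nine transmissions per period such that, for every $\sigma\in(0,2]$, some gain $\epsilon\in(1,2)$ gives
$$R\ge\frac{c\sqrt\sigma}{h}$$
on every graph with $\lambda_1\ge\sigma$.

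*Proof.* See Appendix C. ∎

For odd $h$, the sampling intervals repeat the pattern $N,N,N+1,N+1$ for a suitable odd $N$. A jitter of one step thus removes the threshold $8/5$, and bipartite graphs are included.

**Remark 1.** The proof bounds all modes $\lambda\in[\sigma,2]$ simultaneously. For such a guarantee the order $\sqrt\sigma/h$ is optimal, by the classical Chebyshev argument [6]. From a constant history, $x(k)=\pi_k(L)x(0)$, where $\pi_k(0)=1$ and $\deg\pi_k\le j=\lceil k/(h+1)\rceil$. For $\sigma<2$, every such polynomial satisfies
$$\max_{[\sigma,2]}|\pi_k|\ge\exp\Big(-j\operatorname{arccosh}\frac{2+\sigma}{2-\sigma}\Big).$$
This limits the guaranteed rate to $(1+o(1))\sqrt{2\sigma}/(h+1)$ as $\sigma\to0$. The identity $\pi_k(0)=1$ also shows that, from a constant history, the consensus value is the degree-weighted average.

### C. Tuning the schedule for a fixed gain

The next result shows that the controller need not be tuned at all.

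**Theorem 4.** Fix $\epsilon\in\mathbb R$ and $h\ge0$. The following are equivalent.

1. $h\ge1$ and $1<\epsilon<2$.
2. There is a constant $c=c(\epsilon,h)>0$ such that, for every $\sigma\in(0,2]$, some schedule gives $R\ge c\sqrt\sigma$ on every graph with $\lambda_1\ge\sigma$.

*Proof.* Proposition 1, applied to the three-vertex path and to long cycles, shows that 2) implies 1). The converse is proved in Appendix D. ∎

For a positive delay, the best achievable order therefore jumps from $\lambda_1$ to $\sqrt{\lambda_1}$ as the gain passes one. The construction uses the instability of the single-rate loop for $\epsilon>1$. Bursts of transmissions increase the momentum, and pauses reduce it.

## V. Numerical Examples

The values in this section are evaluations of the formulas above. Table I lists the limiting designs of Theorem 2.

| $h$ | $N$ | $1+\beta_N$ | $\Lambda_N$ | $\sqrt{\gamma_N}/N$ |
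|---|---|---|---|---|
| 1 | 2 | 1.618 | 1.528 | 0.393 |
| 1 | 4 | 1.819 | 1.569 | 0.185 |
| 3 | 4 | 1.724 | 1.468 | 0.213 |
| 3 | 6 | 1.852 | 1.528 | 0.131 |

*Table I: Limiting gain, threshold for the largest eigenvalue, and coefficient of $\sqrt{\lambda_1}$ in the rate.*

Consider the triangular lattice on a $100\times100$ torus, with $h=1$. Its eigenvalues are
$$1-\tfrac13\big(\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)\big),\qquad \theta_1,\theta_2\in\tfrac{2\pi}{100}\mathbb Z.$$
Hence $\lambda_1\approx0.001316$ and $\lambda_{n-1}\le3/2$. By Proposition 1, every gain in $(0,1]$ gives $R<0.00066$ under every schedule.

For $N=2$ and $\epsilon=1.593$, we have $p=0.944649$ and $\gamma=0.648351$. The interval in (6) contains $[0.00127,1.516]$, so Lemma 2 gives $R>0.0142$. Raising the gain and sending every second measurement thus improves the rate by a factor of more than $21$.

## VI. Conclusion

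The delayed dual-rate controller can attain the square-root rate of momentum methods without added memory or a time-varying gain. With uniform sampling, this depends on the parity of the delay and on the spectral threshold $8/5$. With periodic schedules, it is possible on all connected undirected graphs exactly when the delay is positive and the gain lies in $(1,2)$.

Several questions remain. We have not optimized the constants in Theorems 3 and 4. Our results concern asymptotic rates without disturbances, and the schedules of Theorem 4 may amplify noise strongly within a period. Finally, the role of parity makes uncertain and heterogeneous delays a natural next case.

## Appendix

### A. Proof of Theorem 1

Assume that $R>0$ and that (5) fails. By Lemma 1, $|a|<1$ and $0<\gamma<2$. We show that
$$\rho\ge\tfrac12\qquad\text{and}\qquad1-\rho\le2N\lambda_1.\tag{10}$$
This suffices, because $-\log\rho\le\frac32(1-\rho)$ on $[\frac12,1]$.

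If $q\ge0$, then (4) gives $1-\rho\le2\lambda_1$. This includes $m=0$, where $q=1$.

If $q<0$, then $\beta\in(0,1)$, $w$ is odd and $N\ge2$. For $m\ge2$, the inequality $q>-\gamma$ gives
$$1-\rho\le\frac{m+1}{m-1}\lambda_1\le3\lambda_1.$$
Thus (10) holds in both situations.

It remains to treat $q<0$ and $m=1$, so that $N=h+w$. The second bound in (4) gives $(1-\rho)^2\le1/4$. The first reads $1-\rho\le2\gamma\lambda_1/(1-p)$. It is therefore enough to prove $N(1-p)\ge\gamma$. Put $b=\beta^w=-q$, so that $1-p=\gamma-b$.

**Case 1: $h$ is even.** Then $N$ is odd and $1-p\ge1-\beta+\beta^N$. Using $N(1-\beta)\ge1-\beta^N$, we obtain
$$N(1-p)\ge1+(N-1)\beta^N\ge1+\beta^N=\gamma.$$

**Case 2: $h$ is odd.** Then $N>h$ is even, so the failure of (5) means $\lambda_{n-1}\ge8/5$. Lemma 1 gives
$$0<P_{\lambda_{n-1}}(-1)\le1+g-\tfrac35(1+g+2b),$$
that is, $1+g>3b$. Since $0<g\le\beta b$, it follows that $b<1/2$ and
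$$1-p=1-g-b>2(b-g)\ge2b(1-\beta).$$
Also, $(N-1)(1-\beta)\ge w(1-\beta)\ge1-b>1/2$. Hence $(N-1)(1-p)>b$. Adding $1-p=\gamma-b$ completes the proof. ∎

### B. Proof of Theorem 2

Take $N=N^*$ and fix $\vartheta\in(0,1)$. Put $r=1-\vartheta\sqrt{\gamma_N\lambda_1}$ and choose $\beta$ so that $p=r^2$. Then $\beta\to\beta_N$ and $\gamma\to\gamma_N$. The endpoints in (6) are $(\vartheta^2+o(1))\lambda_1$ and $\Lambda_N+o(1)$, so Lemma 2 eventually applies. Since $\vartheta$ is arbitrary, (7) follows.

For the upper bound, consider any designs with $R/\sqrt{\lambda_1}$ bounded away from zero along a subsequence of the graphs. By Theorem 1, they eventually satisfy (5). Then $m=1$ and $\gamma<1$, and (4) gives
$$NR\le-\log\big(1-\sqrt{\gamma\lambda_1}\big).\tag{11}$$
Hence $N$ is bounded. Pass to any further subsequence on which it is constant.

The quantity $(1-\rho)/\sqrt{\lambda_1}$ is bounded away from zero, so Lemma 1 gives
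$$0<1-p\le\frac{2\lambda_1}{1-\rho}\to0.$$
Thus $\beta\to\beta_N$ and $\gamma\to\gamma_N$. Taking the limit in
$$0<P_{\lambda_{n-1}}(-1)=2(1+p)-\lambda_{n-1}(\gamma+2p)$$
yields $\Lambda\le\Lambda_N$. If $\Lambda$ is none of the thresholds, this forces $N\ge N^*$.

By (11), $\limsup R/\sqrt{\lambda_1}\le\sqrt{\gamma_N}/N$. The right side is strictly decreasing in $N$. This proves equality in (7) and the claims about optimal designs. ∎

### C. Proof of Theorem 3

**The schedule.** For even $h\ge2$, let $T$ be the block of length $h+2$ with samples at $0,1,2$. These samples are $v+a^ie$ for $i=0,1,2$. After time $h$, which is described by $M_S$, we have
$$e(h+i)=a\,e(h+i-1)-\mu(a^i-a^{i-1})e(0),\qquad i=1,2.$$
Therefore
$$M_T=\begin{bmatrix}\mu&a^2\mu\\a^2\lambda&a^{h+2}+(2a-3a^2)\mu\end{bmatrix}.$$
For an integer $K\ge1$, put $w(t)=2\lceil Kh\log(1/t)\rceil$. The schedule repeats
$$B=\begin{cases}(SZ^{w(1/2)})^2(SZ^{w(1/2)+1})^2,&h\text{ odd},\\ TZ\;TZ^{w(3/10)}\;TZ^{w(5/96)},&h\text{ even}.\end{cases}$$
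We parametrize the gain by $\beta=\exp(-\eta/(2Kh))$ with $\eta>0$. Let $\chi_\lambda$ be the characteristic polynomial of $M_B(\lambda)$.

We have $\det M_S=\mu(a^h-1)$ and
$$\det M_T=\mu\big[(a^{h+2}-a^4)+\mu(2a-3a^2+a^4)\big].$$
For even $h\ge2$ and $a\in(-1,0)$, both expressions in parentheses are nonpositive. So both determinants attain their largest modulus on $|\mu|\le1$ at $\mu=1$. Hence
$$|\det M_B(\lambda)|\le|p_B|\qquad(0\le\lambda\le2).\tag{12}$$

**The limit.** As $K\to\infty$, we have $\beta\to1$, $\beta^h\to1$ and $a^{w(t)}\to t^\eta$, uniformly in $h$ and in $\eta\in[\frac12,\frac32]$. In particular, $p_B$ tends to $16^{1-\eta}$ for odd $h$ and to $64^{1-\eta}$ for even $h$.

Let $\bar\chi_\lambda$ be the limit of $\chi_\lambda$ at $\eta=1$, so that $\bar\chi_0(z)=(z-1)^2$. We claim that
$$\bar\chi_\lambda(1)/\lambda>0\quad\text{and}\quad\bar\chi_\lambda(-1)>0\qquad(0\le\lambda\le2),\tag{13}$$
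where the quotient is understood as a polynomial in $\lambda$.

**Case 1: $h$ is odd.** The limit matrix is $M_-^2M_+^2$, where
$$M_\pm=\begin{bmatrix}1&0\\0&\pm\frac12\end{bmatrix}\begin{bmatrix}\mu&\mu\\ \lambda&-1-\mu\end{bmatrix}.$$
These matrices have traces $t_+=(\mu-1)/2$ and $t_-=(3\mu+1)/2$ and determinants $\mp\mu$. Also, $\operatorname{tr}(M_-M_+)=t_+t_-$. Using $M_\pm^2=t_\pm M_\pm\pm\mu I$, we find
$$\bar\chi_\lambda(z)=z^2-(t_+^2t_-^2+2\mu^3)z+\mu^4.$$
Consequently,
$$\bar\chi_\lambda(1)=\tfrac{\lambda}{16}\big(15+11\mu+\mu^2(13-7\mu)\big),$$
$$\bar\chi_\lambda(-1)=(1+\mu)\big(1-\mu+\mu^2(1+\mu)\big)+t_+^2t_-^2.$$
The bracket in the first line is at least $4$. In the second line, the first summand is positive for $-1<\mu\le1$, and the sum equals $1$ at $\mu=-1$. This proves (13).

**Case 2: $h$ is even.** Put $s=\lambda/4$. The three limit factors are
$$\begin{bmatrix}1&0\\0&\tau_i\end{bmatrix}\begin{bmatrix}\mu&\mu\\-s&\mu-s\end{bmatrix},\qquad(\tau_1,\tau_2,\tau_3)=\big(4,-\tfrac65,-\tfrac5{24}\big).$$
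The elementary symmetric functions of the $\tau_i$ are $\frac{311}{120}$, $-\frac{323}{60}$ and $1$. The product therefore has determinant $\mu^6$ and trace
$$\mu^3-\tfrac{311}{120}\mu^2s+\tfrac{323}{60}\mu s(\mu-s)+(\mu-s)^3=2\mu^3-sG,$$
where $G=\frac5{24}\mu^2+\frac{143}{60}\mu s+s^2$. Thus
$$\bar\chi_\lambda(1)=(1-\mu^3)^2+sG,\qquad\bar\chi_\lambda(-1)=(1+\mu^3)^2-sG.$$
Three estimates now give (13).

- For $\mu\ge0$, we have $G>0$.
- For $\mu\ge-\frac12$, we have $s\le\frac38$ and $|\mu|s\le\frac3{16}$. Hence $|G|<1$ and $|sG|<\frac38<(1+\mu^3)^2$.
- For $\mu\le-\frac12$, we have $s/|\mu|\in[\frac12,\frac34]$. Hence $G/\mu^2\le\frac5{24}-\frac{143}{120}+\frac9{16}<0$, while $sG\ge-\frac{143}{240}>-1$.

**The gain.** The polynomial $H_\lambda(z)=(\chi_\lambda(z)-\chi_0(z))/\lambda$ has bounded degree, and its coefficients converge with those of $\chi_\lambda$. By (13) and compactness, there are absolute constants $\kappa>0$ and $\delta\in(0,\frac14]$ such that
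$$H_\lambda(r)\ge\kappa,\qquad\chi_\lambda(-r)>0$$
for all sufficiently large $K$, uniformly over $h\ge1$, $\lambda\in[0,2]$, $|\eta-1|\le\delta$ and $r\in[1-\delta,1]$.

Since $16^{-\delta}<(1-\delta)^2$, we can fix such a $K$, independent of $h$, for which $p_B>1$ at $\eta=1-\delta$ and $p_B<(1-\delta)^2$ at $\eta=1+\delta$. This fixes the schedule, whose period is $O(h)$.

Given $\sigma$, put $r=1-\min\{\delta/2,\sqrt\kappa\}\sqrt\sigma$. By continuity, some $\eta\in[1-\delta,1+\delta]$ gives $p_B=r^2$. For $\lambda\in[\sigma,2]$, we then have
$$\chi_\lambda(r)=-r(1-r)^2+\lambda H_\lambda(r)\ge0.$$
Together with $\chi_\lambda(-r)>0$ and (12), the Schur–Cohn test places both roots in $|z|\le r$. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 4

Fix $h\ge1$ and $\beta\in(0,1)$. All constants below depend only on $h$ and $\beta$. For $\omega=\sqrt\lambda\in(0,\sqrt2]$, put
$$\tilde M_B=\operatorname{diag}(1,\omega)^{-1}M_B(\omega^2)\operatorname{diag}(1,\omega).$$
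For each fixed block, (8) gives
$$\tilde M_B=\begin{bmatrix}1&b_B\omega\\-f_B\omega&p_B\end{bmatrix}+O(\omega^2).\tag{14}$$
We build blocks that approximate rotations, combine them to damp the slow modes, and damp the remaining modes by uniform sampling.

**Step 1: There is a block $V$ with $p_V>1$ and $b_Vf_V\ne0$.** Let $\alpha$ solve
$$\alpha(k+1)=a\alpha(k)+\epsilon\alpha(k-h),$$
with $\alpha(0)=1$ and $\alpha(k)=0$ for $k<0$. The block of length $j+h$ with samples at $0,\dots,j$ has momentum
$$\alpha(j+h)-\alpha(j)=\big(\alpha(j+h)-\alpha(j+h+1)\big)/\epsilon.$$
If these numbers were bounded, $\alpha$ would grow at most linearly. The series
$$\sum_{k\ge0}\alpha(k)\zeta^k=\frac1{1-a\zeta-\epsilon\zeta^{h+1}}$$
would then converge for $|\zeta|<1$. This is impossible, because for $h\ge1$ the product of the roots of the denominator has modulus $1/\epsilon<1$. So some block $U$ has $|p_U|>1$.

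Multiplying matrices of the form (8) gives
$$p_{BB'}=p_Bp_{B'},\qquad b_{BB'}=b_B+p_Bb_{B'},\qquad f_{BB'}=f_{B'}+p_{B'}f_B.$$
By (9), $(p_S,b_S,f_S)=(a^h-1,1,-1)$, and all three entries are nonzero. The coefficients $b$ and $f$ of $SU^j$ are affine functions of $p_U^j$ that are nonzero at $j=0$. Each therefore vanishes for at most one $j$.

For large $j$, the block $SU^j$ thus has $|p|>1$ and $bf\ne0$. Repeating it twice gives the coefficients $(p^2,(1+p)b,(1+p)f)$, so $V=(SU^j)^2$ works. In Steps 2 and 3, $p,b,f$ denote the coefficients of $V$.

**Step 2: Balanced words.** Read a word in the letters $V,Z$ from left to right. Starting from $(E,X,Y)=(1,0,0)$, update
$$Z:\ (E,X,Y)\mapsto(aE,X,Y),\qquad V:\ (E,X,Y)\mapsto\Big(pE,\ X+bE,\ Y+\frac f{pE}\Big).$$
Put $\phi=(X+Y)/2$ and $\psi=(X-Y)/2$.

We claim that for each integer $t\ge1$ there is a word $B_t$ of length $O(t)$ that ends with $\phi=t+O(1)$, and along which $|E|$, $1/|E|$ and $|\psi|$ are $O(1)$.

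Fix a large integer $j$ with $\beta^3p^j>1$. We define two moves, each of which starts and ends with $\beta^2<|E|\le1$. Recall that $Z$ reverses the sign of $E$.

- *$X$-move.* Apply $Z$ at most once, so that $bE>0$. Apply $V^j$, and then apply $Z$ until $|E|\le1$. The increments satisfy
$$\Delta X\ge|b|\beta^3p^{j-1},\qquad|\Delta Y|\le|f|\beta^{-3}/(p-1).$$
- *$Y$-move.* Apply $Z$ until $fE>0$ and $|E|\le p^{-j}$ first hold together. At that point $|E|>\beta^2p^{-j}$. Then apply $V^j$. The increments satisfy
$$\Delta Y\ge|f|p^{j-1},\qquad|\Delta X|\le|b|/(p-1).$$

For $j$ large enough, $\Delta X\ge|\Delta Y|+1$ in an $X$-move and $\Delta Y\ge|\Delta X|+1$ in a $Y$-move. With $j$ fixed, the lengths of the moves, all increments, and $|E|^{\pm1}$ are bounded.

Make an $X$-move when $X\le Y$ and a $Y$-move otherwise. This keeps $\psi$ bounded, and each move increases $\phi$ by at least $1/2$. Stopping after the first move that ends with $\phi\ge t$ proves the claim.

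**Step 3: Balanced words approximate rotations.** We use a standard product estimate, which follows by expanding the product. If $\|A_i'\|\le1$ and $\|A_i-A_i'\|\le\exp(\delta_i)-1$, then
$$\Big\|\prod_iA_i-\prod_iA_i'\Big\|\le\exp\Big(\sum_i\delta_i\Big)-1.\tag{15}$$
Let
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J'=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\Pi=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
Let $\tilde M_i$ be the matrix of the $i$th letter of $B_t$, and let $E_i,\phi_i,\psi_i$ be the values after that letter. By (14) and Step 2,
$$G_i:=\operatorname{diag}(1,E_i)^{-1}\tilde M_i\operatorname{diag}(1,E_{i-1})=I+\omega(\Delta\phi_iJ+\Delta\psi_iJ')+O(\omega^2).$$
As in the method of averaging [15], we remove the $J'$ term by a near-identity change of variables. Put $Q_i=\exp(\omega\psi_iJ')$. Since $\psi_i$ is bounded,
$$Q_i^{-1}G_iQ_{i-1}=\exp(\omega\Delta\phi_iJ)+O(\omega^2),$$
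uniformly in $i$ and $t$. The matrices $\exp(\omega\Delta\phi_iJ)$ are rotations. Moreover, $Q_0=I$, the last $Q_i$ is $I+O(\omega)$, and $\sum_i\Delta\phi_i=t+O(1)$. Hence (15) gives
$$\big\|\operatorname{diag}(1,p_{B_t})^{-1}\tilde M_{B_t}-\exp(\omega tJ)\big\|\le\exp(C\omega+Ct\omega^2)-1.\tag{16}$$
Here $p_{B_t}$ is the final value of $E$, which is bounded.

**Step 4: Damping the slow modes.** Let $\nu\ge2$ be a power of two. Choose $w=O(\log\nu)$ such that $\beta^w\max\{1,\sup_t|p_{B_t}|\}\le1/\nu$, and define
$$B^*=Z^wB_1Z^wB_2Z^wB_4\cdots B_{\nu/2}Z^w.$$
This block has length $O(\nu)$, and $|p_{B^*}|\le1/\nu$.

Suppose $\omega\ge1/\nu$. The matrices $\operatorname{diag}(1,a^w)$ and $\operatorname{diag}(1,a^wp_{B_t})$ are then within $\omega$ of $\Pi$. Furthermore,
$$\Pi\exp(\omega tJ)\Pi=\cos(\omega t)\Pi,\qquad\prod_{t=1,2,4,\dots,\nu/2}\cos(\omega t)=\frac{\sin\nu\omega}{\nu\sin\omega}.$$
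Apply (15) and (16), using $\sin\omega\ge\omega/2$ and $1+\log_2\nu\le2\sqrt\nu$. With $\xi=\omega\sqrt\nu$, we obtain
$$\|\tilde M_{B^*}\|\le\frac2{\nu\omega}+\exp(C_1\xi+C_1\xi^2)-1,\tag{17}$$
where $C_1$ does not depend on $\nu$ or $\omega$.

**Step 5: Damping the remaining modes.** Fix an even $w_0$ with $q=\beta^{w_0}\le1/8$, and let $F=SZ^{w_0}$. By (9), its characteristic polynomial is (2) with $N=h+w_0$ and $m=1$. Since $|g|\le q$,
$$P_\lambda(1)\ge\tfrac78\lambda,\qquad P_\lambda(-1)\ge2q,\qquad|P_\lambda(0)|\le|p_F|\le\tfrac14.$$
Order the roots so that $|z_2|\le|z_1|$. Then $|z_2|\le1/2$. If $|z_1|>1/2$, both roots are real, and the first two bounds give $1-z_1\ge7\lambda/12$ and $1+z_1\ge4q/3$. In all cases, $|z_1|\le r:=1-q\lambda/2$, and $r\ge7/8$.

The Cayley–Hamilton theorem gives
$$\tilde M_F^k=z_2^kI+\Big(\sum_{i=0}^{k-1}z_1^{k-1-i}z_2^i\Big)(\tilde M_F-z_2I).$$
Since $|z_2|/r\le4/7$ and $\tilde M_F$ is bounded by (14), there is a $C_0\ge1$ with
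$$\|\tilde M_F^k\|\le C_0\exp(-qk\omega^2/2).\tag{18}$$

**Step 6: The schedule.** Choose an integer $K\ge1$ such that
$$C_0\exp(-qK\xi^2/2)\big(\exp(C_1\xi+C_1\xi^2)-1\big)\le\tfrac14\qquad\text{for all }\xi\ge0.$$
This is possible because the last factor is at most $C_1(\xi+\xi^2)\exp(C_1+2C_1\xi^2)$, so the supremum of the left side is $O(K^{-1/2})$.

Given $\sigma$, let $\nu$ be the smallest power of two with $\nu\ge8C_0/\sqrt\sigma$. The schedule repeats the block $B=F^{K\nu}B^*$. For every $\lambda\in[\sigma,2]$, we have $\nu\omega\ge8C_0$, so (17) and (18) give
$$\|\tilde M_B\|\le\frac{2C_0}{\nu\omega}+\frac14\le\frac12.$$
Also, $|p_B|\le1/2$. The length of $B$ is $O(\nu)=O(\sigma^{-1/2})$, so Lemma 3 yields $R\ge c\sqrt\sigma$. ∎
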